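\documentclass[letterpaper,conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\sib}{\overline{\sigma}}
\newcommand{\eb}{\overline{\epsilon}}
\newcommand{\db}{\overline{\delta}}
\allowdisplaybreaks

\begin{document}

\title{Dithered concurrent learning-based approximate feedback-Nash
equilibrium solution of $N$-player nonzero-sum differential games
without rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
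\maketitle

\begin{abstract}
This paper develops a randomly dithered concurrent learning law for
infinite horizon $N$-player nonzero-sum differential games with known
nonlinear control-affine dynamics. Provided the basis approximates a
classical solution of the coupled Hamilton-Jacobi equations well enough
on a compact set, the weights converge in finite time, almost surely,
from any initial value. No excitation, rank, or weak coupling condition
is needed. With fast enough sampling, the state is ultimately bounded
with any prescribed probability less than one. If the gradients of the
basis and of its error vanish linearly at the origin, the state decays
exponentially, and the relative gain from a unilateral deviation inside
the compact set is at most proportional to the approximation error plus
a chosen tolerance. A variant reaches an exact equilibrium when the
basis is exact. For a prescribed basis, the order of the accuracy is
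shown to be optimal, as is the exponential order of the worst-case
learning effort under the randomized exponential time hypothesis.
\end{abstract}

\section{Introduction}

When several controllers with different objectives act on one plant, a
natural design goal is a set of feedback policies from which no
controller benefits by departing alone. Such a set is a feedback-Nash
equilibrium, and it can be obtained from a solution of a system of
coupled Hamilton-Jacobi (HJ) equations \cite{Starr,Basar}. The system is
rarely solvable in closed form, and even scalar linear-quadratic games
can have several stabilizing solutions \cite{Engwerda}.

Online methods therefore parameterize the value functions and adjust the
weights to reduce the residuals of the HJ equations, known as Bellman
errors (BEs). In \cite{Vamvoudakis} and \cite{Johnson}, uniformly
ultimately bounded (UUB) weight errors are obtained under persistence of
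excitation (PE), for known and unknown dynamics, respectively. In
\cite{Source}, which is the starting point of this paper, Kamalapurkar,
Klotz, and Dixon evaluate the BEs at preselected points and replace PE
with a rank condition and a set of gain inequalities. In \cite{JAS},
that result is extended to linearly parameterized uncertain drift. In
\cite{StaF}, for one player, the fixed points are replaced by moving
points that satisfy a virtual excitation condition.

The theorem in \cite{Source} leaves three issues open. First, its rank
condition involves the future trajectory of the policy weights, and its
authors note that the condition cannot in general be ensured in advance.
Second, its ultimate bound contains terms generated by the ideal weights,
so the bound stays positive when the basis is exact. Third, a suitable
basis has to be guessed. Recent guarantees remain local or conditional.
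In \cite{Wang} and \cite{Handwerker}, policy iteration for stochastic
linear-quadratic games is shown to converge locally, and
\cite{Handwerker} describes its convergence as open in general. In
\cite{Perolat} and \cite{Adams}, small residuals are shown to certify an
approximate equilibrium of a Markov game and of a finite horizon
differential game, respectively. The finite-time stopping result in
\cite{Adams} assumes that training makes the residuals small. The common
obstacle is that minimization of the coupled BEs is a nonconvex problem.

In this paper, the obstacle is overcome with a new update law, in which a
Gaussian dither is added to the regressor at the preselected points. No
probing signal is added to the control. The BEs are nonconvex only along
the basis gradients at the point being evaluated, and the dither acts
along exactly those directions. As a result, it cancels the indefinite
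term in the increment of a suitable bounded Lyapunov function. For known
dynamics and a sufficiently accurate basis, the following are obtained.

Theorem \ref{thm:main} gives almost sure finite-time convergence from any
initial weights, with explicit gains and with no rank, weak coupling, or
uniqueness assumption. The final BEs are of the order of the
approximation error plus a tolerance $\eta$. The expected number of
updates is at most $\exp(O(1/\eta))$, and the basis enters this bound
only through a norm, not through the number of neurons. Under a relative
error bound at the origin, the final policies are exponentially
stabilizing and form an approximate equilibrium on a compact set. Under
the same relative bound, Theorem \ref{thm:exact} removes the tolerance
for a generic choice of a reference weight. With a fixed Sobolev kernel
as the basis, it yields an exact equilibrium on the compact set whenever
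a sufficiently smooth solution with a known norm bound exists. Theorems
\ref{thm:acc} and \ref{thm:time} give matching lower bounds on accuracy
and effort for methods that use a prescribed basis, the second under a
standard complexity hypothesis. The price of this generality is that the
state bounds hold with a prescribed probability, and that the required
sampling rate can be exponential in $1/\eta$.

Several ingredients are borrowed. Evaluation of the BEs at preselected
points is from \cite{Source}. Bounding the number of corrections of a
dead-zone law is the classical argument of \cite{Novikoff,Yakubovich}.
Noise is a standard means of leaving local minima. For instance,
\cite{Zhang} gives dimension-dependent hitting time bounds for isotropic
noise, and noise directed along model gradients appears as label noise in
\cite{Blanc}. The Gaussian shift used below is the device behind the dual
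Sudakov inequality \cite[Sec.~3.3]{Ledoux}. The passage from small BEs
to an approximate equilibrium is a verification argument of the kind used
in \cite{Perolat,Adams}.

\section{Problem formulation and exact solution}

Consider the system and the costs
\begin{gather}
\dot{x}=f(x)+\sum_{i=1}^{N}g_{i}(x)u_{i},\label{eq:dyn}\\
J_{i}\triangleq\int_{0}^{\infty}r_{i}\,dt,\quad
r_{i}\triangleq x^{T}Q_{i}x+\sum_{j=1}^{N}u_{j}^{T}R_{ij}u_{j},\nonumber
\end{gather}
where $x\in\R^{n}$, $u_{i}\in\R^{m_{i}}$, the functions $f$ and $g_{i}$
are known and locally Lipschitz, and $f(0)=0$. The weights are symmetric,
with $Q_{i}>0$, $R_{ii}>0$, and $R_{ij}\geq0$. Let
$q\triangleq\min_{i}\lambda_{\min}(Q_{i})$,
$G_{j}\triangleq g_{j}R_{jj}^{-1}g_{j}^{T}$, and
$G_{ij}\triangleq g_{j}R_{jj}^{-1}R_{ij}R_{jj}^{-1}g_{j}^{T}$.
Gradients are column vectors. For $p=(p_{1},..,p_{N})\in\R^{nN}$, define
the quadratic forms
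\[
B_{i}(x,p)\triangleq\frac{1}{4}\sum_{j=1}^{N}p_{j}^{T}G_{ij}p_{j}
-\frac{1}{2}p_{i}^{T}\sum_{j=1}^{N}G_{j}p_{j}.
\]
With $p^{*}\triangleq(\nabla V_{1}^{*},..,\nabla V_{N}^{*})$, the coupled
HJ equations are
\begin{equation}
x^{T}Q_{i}x+p_{i}^{*T}f+B_{i}(x,p^{*})=0,\quad i=1,..,N,\label{eq:HJ}
\end{equation}
and the associated policies are
$u_{i}^{*}=-\frac{1}{2}R_{ii}^{-1}g_{i}^{T}\nabla V_{i}^{*}$.

Let $\C_{0}$ and $\C$ be the closed balls about the origin with radii
$0<b_{0}<b_{1}$. As in \cite{Source}, (\ref{eq:HJ}) is assumed to have a
continuously differentiable, positive definite solution. It is needed only
on $\C$, and it need not be unique. The balls are selected so that
$V^{*}\triangleq\frac{1}{N}\sum_{i}V_{i}^{*}$ satisfies
\begin{equation}
\min_{\partial\C}V^{*}-\max_{\C_{0}}V^{*}\geq2d\label{eq:margin}
\end{equation}
for a known $d>0$. This corresponds to the selection of the compact set
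in \cite{Source}. It is possible for every $b_{0}$ if $V^{*}$ is defined
on $\R^{n}$ and radially unbounded. Let $L_{f},\kappa>0$ satisfy
$\|f(x)\|\leq L_{f}\|x\|$ and $|B_{i}(x,p)|\leq\kappa\|p\|^{2}$ on $\C$.
Neither constant is required to be small.

A tuple of policies $\hat{u}$ is called a \emph{$\gamma$-equilibrium} if,
from every $x(0)\in\C_{0}$, it keeps the state in $\C$, has finite costs,
and satisfies
\begin{equation}
J_{i}(\hat{u})\leq(1+\gamma)J_{i}(u_{i},\hat{u}_{-i})\label{eq:nash}
\end{equation}
for every $i$ and every input signal $u_{i}$ that keeps the state in $\C$
while the other players use their feedback policies $\hat{u}_{-i}$.
Signals generated by feedback deviations are included. A $0$-equilibrium
is called exact. The control objective is to learn a $\gamma$-equilibrium
with small $\gamma$ while regulating the state. If closed-loop solutions
are not unique, statements about trajectories refer to all of them.

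\section{Approximate solution}

\subsection{Value function approximation}

Let $\sigma_{i}:\C\to\R^{P_{i}}$ be continuously differentiable activation
functions with $\sigma_{i}(0)=0$ and Jacobians $\sigma_{i}'$, and let
$P\triangleq\sum_{i}P_{i}$. A weight vector $w=(w_{1},..,w_{N})\in\R^{P}$
defines
\begin{equation}
\hat{V}_{i}\triangleq w_{i}^{T}\sigma_{i},\quad
\hat{u}_{i}\triangleq-\frac{1}{2}R_{ii}^{-1}g_{i}^{T}\sigma_{i}'^{T}w_{i},
\label{eq:policy}
\end{equation}
and $V_{w}\triangleq\frac{1}{N}\sum_{i}\hat{V}_{i}$. Fix
$\rho_{0}\in[0,b_{0}]$, and for $x\in\C\setminus\{0\}$ let
\[
\rho\triangleq\|x\|+\rho_{0},\quad
\phi(x)\triangleq\frac{1}{\rho}\,
\mathrm{diag}\big(\sigma_{1}'^{T},..,\sigma_{N}'^{T}\big)\in\R^{nN\times P}.
\]

\begin{assumption}\label{ass}
There are known positive constants $\sib,\Wb,\Lambda^{*}$, a known
$\eb\geq0$, and an unknown $W$ with $\|W\|\leq\Wb$, such that on
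$\C\setminus\{0\}$,
\[
\|\phi\|_{F}\leq\sib,\quad\|p^{*}/\rho\|\leq\Lambda^{*},\quad
\|p^{*}/\rho-\phi W\|\leq\eb,
\]
where $\|\cdot\|_{F}$ is the Frobenius norm. The error $\eb$ is small
enough that $2b_{1}(b_{1}+\rho_{0})\eb\leq d$ and
\[
\epsilon_{B}\triangleq(L_{f}+2\kappa\Lambda^{*})\eb+\kappa\eb^{2}<q/8.
\]
\end{assumption}

For $\rho_{0}>0$, these are the uniform approximation bounds used in
\cite{Source}. The smallness requirement does not involve $\sib$ or
$\Wb$, so a sufficiently rich basis meets it. For $\rho_{0}=0$, the
bounds are relative. They hold, for example, if the $V_{i}^{*}$ are twice
continuously differentiable and are approximated in the $C^{2}$ norm by
polynomials without constant or linear terms.

Let $\Lambda\triangleq\sib\,\Wb$. If $\|w\|\leq\Wb$, then
$\|\nabla\hat{V}_{i}\|\leq\Lambda\rho$, and under (\ref{eq:policy}), on $\C$,
\begin{equation}
\|\dot{x}\|\leq L\rho,\quad
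L\triangleq L_{f}+\frac{\Lambda}{2}\max_{\C}\|[G_{1}\cdots G_{N}]\|.
\label{eq:speed}
\end{equation}
Select finite sets $Y_{1}\subset\partial\C$ and $Y_{0}\subset\C_{0}$ that
come within $d/(4\Lambda(b_{1}+\rho_{0}))$ of every point of $\partial\C$
and $\C_{0}$, respectively. The weights are confined to
\begin{multline*}
\W\triangleq\{w\mid\|w\|\leq\Wb,\ V_{w}(y_{1})-V_{w}(y_{0})\geq d\\
\forall y_{1}\in Y_{1},\,y_{0}\in Y_{0}\},
\end{multline*}
the intersection of a ball and finitely many half-spaces. The bound on
$\nabla\hat{V}_{i}$ gives
\begin{equation}
\min_{\partial\C}V_{w}-\max_{\C_{0}}V_{w}\geq d/2,\quad\forall w\in\W.
\label{eq:barrier}
\end{equation}
Since $V^{*}-V_{W}$ varies by at most $2b_{1}(b_{1}+\rho_{0})\eb\leq d$
on $\C$, (\ref{eq:margin}) implies that $W\in\W$.

\subsection{Bellman errors and selection of points}

Define
\[
H_{i}(x,p)\triangleq\frac{x^{T}Q_{i}x}{\rho^{2}}+\frac{p_{i}^{T}f}{\rho}
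+B_{i}(x,p),\quad\omega_{i}\triangleq\nabla_{p}H_{i}.
\]
Block $i$ of $\omega_{i}$ is $f/\rho-\frac{1}{2}\sum_{j}G_{j}p_{j}$, and
block $j\neq i$ is $\frac{1}{2}(G_{ij}p_{j}-G_{j}p_{i})$. Since $H_{i}$
is quadratic in $p$,
\begin{gather}
H_{i}(x,p-z)=H_{i}(x,p)-\omega_{i}(x,p)^{T}z+B_{i}(x,z),\nonumber\\
\|\omega_{i}(x,p)\|\leq L_{f}+2\kappa\|p\|.\label{eq:taylor}
\end{gather}
The normalized BEs and their largest magnitude are
\[
\delta_{i}(x,w)\triangleq H_{i}(x,\phi(x)w),\quad
\Err(w)\triangleq\max_{i}\sup_{\C\setminus\{0\}}|\delta_{i}(\cdot,w)|.
\]
Using (\ref{eq:HJ}) and (\ref{eq:taylor}) with $p=p^{*}/\rho$ and
$z=p-\phi W$,
\begin{equation}
\Err(W)\leq\epsilon_{B}.\label{eq:ideal}
\end{equation}

\begin{lem}\label{lem:points}
For each $\eta>0$, there are points $x^{1},..,x^{M}\in\C\setminus\{0\}$,
determined by the known data alone, such that
\begin{equation}
\Err(w)\leq\max_{i,k}|\delta_{i}(x^{k},w)|+\eta,\quad\forall w\in\W.
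\label{eq:net}
\end{equation}
\end{lem}
\begin{IEEEproof}
The BEs depend on $x$ only through the bounded tuple
$D(x)\triangleq(x/\rho,f/\rho,\{G_{j}\},\{G_{ij}\},\phi)$. They are
Lipschitz in $D$ with a constant $L_{D}$ that is uniform over $\W$. The
range of $D$ is totally bounded, so finitely many values $D(x^{k})$ come
within $\eta/L_{D}$ of all of it.
\end{IEEEproof}

If $D$ is Lipschitz in $(\|x\|,x/\|x\|)$, a polar grid with
$M=O(\eta^{-n})$ suffices. Finiteness of $P$ is used above only to make
the range of $\phi$ totally bounded. Hence, Theorems \ref{thm:main} and
\ref{thm:exact} also allow each $\sigma_{i}$ to take values in a
separable Hilbert space, provided that range is totally bounded. This
case is denoted by $P=\infty$.

\subsection{Update law}

An \emph{update} of the estimate $\hat{W}\in\W$ at the pair $(i,x^{k})$
replaces it with
\begin{equation}
\hat{W}^{+}=\mathrm{proj}_{\W}\Big(\hat{W}-h\phi^{T}(s\omega_{i}+\nu\xi)
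-h\nabla\Theta(\hat{W})\Big).\label{eq:update}
\end{equation}
In (\ref{eq:update}), $\mathrm{proj}_{\W}$ is the nearest point
projection, $\phi=\phi(x^{k})$, $\omega_{i}=\omega_{i}(x^{k},\phi\hat{W})$,
and $s=\mathrm{sgn}\,\delta_{i}(x^{k},\hat{W})$. The dither $\xi$ is a
fresh standard Gaussian vector in $\R^{nN}$. The term
$\Theta(w)\triangleq\mu\|w-W_{0}\|^{2}$, with $\|W_{0}\|\leq\Wb$ and
$0\leq\mu\leq\kappa\sib^{2}/4$, is needed only in Theorem
\ref{thm:exact}. For a tolerance $\eta>0$, the gains are
\begin{equation}
\nu\triangleq L_{f}+7\kappa\Lambda,\quad
h\triangleq\frac{\eta}{2\sib^{2}\nu^{2}}.\label{eq:gains}
\end{equation}

The \emph{dead-zone law} uses $\mu=0$. At the times $\Delta,2\Delta,..$,
it visits the $NM$ pairs $(i,x^{k})$ one at a time in cyclic order, and
it performs an update if and only if
\begin{equation}
|\delta_{i}(x^{k},\hat{W})|>\epsilon_{B}+\eta.\label{eq:dead}
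\end{equation}
At all times, the players apply (\ref{eq:policy}) with $w=\hat{W}(t)$.

\section{Stability analysis}

\subsection{Convergence of the weights}

Fix a comparison vector $w\in\W$, and let $Z\triangleq\hat{W}-w$ and
$z\triangleq\phi Z$. From (\ref{eq:taylor}), the BE has the unmeasurable
form
\[
\delta_{i}(x^{k},\hat{W})=\omega_{i}^{T}z-B_{i}(x^{k},z)+\delta_{i}(x^{k},w),
\]
and therefore
\begin{equation}
s\omega_{i}^{T}z\geq|\delta_{i}(x^{k},\hat{W})|-\Err(w)-\kappa\|z\|^{2}.
\label{eq:unm}
\end{equation}
The last term in (\ref{eq:unm}) prevents the use of $\|Z\|^{2}$ as a
Lyapunov function. Instead, consider the candidate
\begin{equation}
V_{L}\triangleq1-\exp\big(-\alpha\|Z\|^{2}\big),\quad
\alpha\triangleq\frac{\kappa}{h\nu^{2}}=\frac{2\kappa\sib^{2}}{\eta},
\label{eq:VL}
\end{equation}
and define
\begin{equation}
K(\eta)\triangleq\left\lceil\frac{2\nu^{2}}{\kappa\eta}
\exp\left(\frac{8\kappa\Lambda^{2}}{\eta}\right)\right\rceil.\label{eq:K}
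\end{equation}

\begin{lem}\label{lem:count}
Let $w\in\W$ be fixed, and let $\hat{W}$ start anywhere in $\W$. Suppose
that at each step, the pair $(i,x^{k})$ and the decision to update are
determined before $\xi$ is drawn, and that an update is made only if
\begin{equation}
|\delta_{i}(x^{k},\hat{W})|+\Theta(\hat{W})\geq\Err(w)+\Theta(w)+\eta.
\label{eq:trigger}
\end{equation}
Then the total number $S$ of updates satisfies $\Ex S\leq K(\eta)/2$ and
$\Pr(S\geq\ell K(\eta))\leq2^{-\ell}$ for all $\ell\in\mathbb{N}$.
\end{lem}
\begin{IEEEproof}
Consider one update, conditioned on the past. Convexity gives
$Z^{T}\nabla\Theta(\hat{W})\geq\Theta(\hat{W})-\Theta(w)$, so
(\ref{eq:unm}) and (\ref{eq:trigger}) yield
\[
s\omega_{i}^{T}z+Z^{T}\nabla\Theta(\hat{W})\geq\eta-\kappa\|z\|^{2}.
\]
The projection does not increase the distance to $w$. Hence, with
$F(\xi)\triangleq\|\phi^{T}(s\omega_{i}+\nu\xi)+\nabla\Theta(\hat{W})\|^{2}$,
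\begin{multline}
\|Z^{+}\|^{2}\leq\|Z\|^{2}-2h\eta+2h\kappa\|z\|^{2}\\
-2h\nu z^{T}\xi+h^{2}F(\xi).\label{eq:step}
\end{multline}
Let $\Psi\triangleq1-V_{L}$ and $\zeta\triangleq2\alpha h\nu z=2\kappa z/\nu$.
The choice of $\alpha$ gives
$2\alpha h\kappa\|z\|^{2}=\frac{1}{2}\|\zeta\|^{2}$, so (\ref{eq:step})
implies
\[
\frac{\Psi^{+}}{\Psi}\geq
\exp\Big(\zeta^{T}\xi-\tfrac{1}{2}\|\zeta\|^{2}\Big)
\exp\Big(2\alpha h\eta-\alpha h^{2}F(\xi)\Big).
\]
The first factor is the density of $\mathcal{N}(\zeta,I)$ with respect to
$\mathcal{N}(0,I)$. Thus, taking the expectation removes that factor and
shifts $\xi$ by $\zeta$. Jensen's inequality then gives
\begin{equation}
\Ex\Psi^{+}\geq\Psi\exp\Big(2\alpha h\eta-\alpha h^{2}\Ex F(\xi+\zeta)\Big).
\label{eq:jensen}
\end{equation}
Using $\|\omega_{i}\|\leq L_{f}+2\kappa\Lambda$, $\|z\|\leq2\Lambda$, and
$\|\nabla\Theta\|\leq4\mu\Wb\leq\sib\kappa\Lambda$,
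\begin{align*}
\Ex F(\xi+\zeta)&=\|\phi^{T}(s\omega_{i}+2\kappa z)+\nabla\Theta\|^{2}
+\nu^{2}\|\phi\|_{F}^{2}\\
&\leq2\sib^{2}\nu^{2}=\eta/h.
\end{align*}
The exponent in (\ref{eq:jensen}) is therefore at least
$\alpha h\eta=\kappa\eta/\nu^{2}$. Since $\|Z\|\leq2\Wb$, also
$\Psi\geq\exp(-8\kappa\Lambda^{2}/\eta)$. Consequently,
\begin{equation}
\Ex V_{L}^{+}\leq V_{L}-\frac{\kappa\eta}{\nu^{2}}\Psi
\leq V_{L}-\frac{2}{K(\eta)}.\label{eq:decrease}
\end{equation}

Steps without an update leave $V_{L}$ unchanged, and $V_{L}\in[0,1]$.
Summing (\ref{eq:decrease}) over finitely many steps and using monotone
convergence gives $\Ex S\leq K(\eta)/2$. By Markov's inequality,
$\Pr(S\geq K(\eta))\leq\frac{1}{2}$. The same argument applies
conditionally on the history up to update number $\ell K(\eta)$, and the
tail bound follows by induction.
\end{IEEEproof}

\subsection{Closed-loop system}

Let $\psi(a)\triangleq\frac{q}{2L}\int_{0}^{a}\frac{y^{2}}{y+\rho_{0}}dy$,
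which is a class $\mathcal{K}_{\infty}$ function.

\begin{lem}\label{lem:loop}
Let $w\in\W$ satisfy $\Err(w)\leq\db\leq q/8$. Under the policies in
(\ref{eq:policy}), every trajectory with $x(0)\in\C_{0}$ remains in $\C$.
If $\rho_{0}>0$ and $\db>0$, then with
$b_{\delta}\triangleq\rho_{0}(8\db/q)^{1/2}$,
\begin{equation}
\limsup_{t\to\infty}\|x(t)\|\leq
\psi^{-1}\big(\psi(b_{\delta})+4\Lambda\rho_{0}b_{\delta}\big).
\label{eq:ub}
\end{equation}
If $\rho_{0}=0$, then the policies form a $(3\db/q)$-equilibrium, and
\begin{equation}
\|x(t)\|^{2}\leq\frac{2L\Lambda}{q}\exp\Big(-\frac{qt}{\Lambda}\Big)
\|x(0)\|^{2}.\label{eq:exp}
\end{equation}
\end{lem}
\begin{IEEEproof}
Suppose player $i$ applies $u_{i}$ and the others apply
(\ref{eq:policy}). Since $g_{i}^{T}\nabla\hat{V}_{i}=-2R_{ii}\hat{u}_{i}$,
completing the square gives
\begin{equation}
r_{i}+\dot{\hat{V}}_{i}=\rho^{2}\delta_{i}
+(u_{i}-\hat{u}_{i})^{T}R_{ii}(u_{i}-\hat{u}_{i}),\label{eq:verify}
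\end{equation}
where $\rho^{2}\delta_{i}$ is extended to $x=0$ by continuity. Set
$u_{i}=\hat{u}_{i}$ and average over $i$. Using
$\rho^{2}\leq2\|x\|^{2}+2\rho_{0}^{2}$,
\begin{equation}
\dot{V}_{w}\leq-q\|x\|^{2}+\db\rho^{2}\leq-\frac{q}{2}\|x\|^{2},
\quad\forall\|x\|\geq b_{\delta},\label{eq:Vdot}
\end{equation}
where $b_{\delta}=0$ if $\rho_{0}=0$. Since
$b_{\delta}\leq\rho_{0}\leq b_{0}$, the function $V_{w}$ decreases outside
$\C_{0}$, so it never exceeds $\max_{\C_{0}}V_{w}$. By
(\ref{eq:barrier}), the state never reaches $\partial\C$. Furthermore,
(\ref{eq:speed}) gives $|\frac{d}{dt}\psi(\|x\|)|\leq\frac{q}{2}\|x\|^{2}$.
Hence, $V_{w}-\psi(\|x\|)$ is nonincreasing while $\|x\|\geq b_{\delta}$.

Let $b_{\delta}>0$. Since $V_{w}$ is bounded on $\C$, (\ref{eq:Vdot})
forces $\|x\|\leq b_{\delta}$ at arbitrarily large times. After the first
such time, any $t$ with $\|x(t)\|>b_{\delta}$ lies in an interval
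$[t_{1},t_{2}]$ on which $\|x\|\geq b_{\delta}$, with equality at both
ends. The two monotonicity properties give
\begin{align*}
\psi(\|x(t)\|)-\psi(b_{\delta})&\leq V_{w}(x(t_{1}))-V_{w}(x(t_{2}))\\
&\leq2b_{\delta}\Lambda(b_{\delta}+\rho_{0}),
\end{align*}
which implies (\ref{eq:ub}).

Let $\rho_{0}=0$. By (\ref{eq:Vdot}), $x$ is square integrable, so
$x\to0$ along a sequence of times tending to infinity. Along this
sequence, the nonincreasing function $V_{w}-\psi(\|x\|)$ tends to zero,
and hence it is nonnegative. Thus,
$\frac{q}{4L}\|x\|^{2}\leq V_{w}\leq\frac{\Lambda}{2}\|x\|^{2}$ along the
trajectory, and (\ref{eq:exp}) follows from (\ref{eq:Vdot}).

Finally, $|\rho^{2}\delta_{i}|\leq(\db/q)r_{i}$ when $\rho_{0}=0$. Under
any deviation with finite cost, $x\to0$ along a sequence of times tending
to infinity. Integrating (\ref{eq:verify}) with and without the deviation,
\begin{equation}
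\Big(1-\frac{\db}{q}\Big)J_{i}(\hat{u})\leq\hat{V}_{i}(x(0))
\leq\Big(1+\frac{\db}{q}\Big)J_{i}(u_{i},\hat{u}_{-i}).\label{eq:sandwich}
\end{equation}
Since $(q+\db)/(q-\db)\leq1+3\db/q$, (\ref{eq:nash}) follows.
\end{IEEEproof}

The design parameters are collected in Algorithm \ref{alg}. Under
Assumption \ref{ass}, each of its steps is feasible, and none depends on
the trajectory of the weights.

\begin{algorithm}
\caption{\label{alg}Parameter Selection}
Given $\ell\in\mathbb{N}$ and $b\in(0,b_{0})$ with $\|x(0)\|\leq b$:

1) Select $\eta>0$ such that $\db\triangleq\epsilon_{B}+2\eta\leq q/8$.

2) Select $x^{1},..,x^{M}$ by Lemma \ref{lem:points}, and $\nu,h$ by
(\ref{eq:gains}).

3) Set $T_{0}\triangleq\frac{1}{L}\ln\frac{b_{0}+\rho_{0}}{b+\rho_{0}}$,
and select a sampling period $0<\Delta\leq T_{0}/(NM\ell K(\eta))$.
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and let the parameters be selected by
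Algorithm \ref{alg}. For every $\hat{W}(0)\in\W$, the dead-zone law and
the policies in (\ref{eq:policy}) have the following properties.

(a) Almost surely, $\hat{W}$ reaches a final value $\hat{W}_{\infty}$
after finitely many updates, and
$\Err(\hat{W}_{\infty})\leq\epsilon_{B}+2\eta$. The expected number of
updates is at most $K(\eta)/2$.

(b) With probability at least $1-2^{-\ell}$, the last update occurs
before $T_{0}$, the state remains in $\C$ for all time, and the state
satisfies (\ref{eq:ub}) if $\rho_{0}>0$ and converges to zero
exponentially if $\rho_{0}=0$.

(c) If $\rho_{0}=0$, then almost surely the final policies form a
$\gamma$-equilibrium with $\gamma=3(\epsilon_{B}+2\eta)/q$.
\end{thm}
\begin{IEEEproof}
By (\ref{eq:ideal}), the condition in (\ref{eq:dead}) implies
(\ref{eq:trigger}) with $w=W$ and $\Theta=0$. Lemma \ref{lem:count} then
bounds the number $S$ of updates. After the last update, (\ref{eq:dead})
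fails at every pair, so (\ref{eq:net}) gives (a). Lemma \ref{lem:loop}
then gives (c).

If $NM$ consecutive steps contain no update, then no later step does.
Hence, the last update occurs by the time $NMS\Delta$, which is less than
$T_{0}$ with probability at least $1-2^{-\ell}$. Whatever values the
weights take in $\W$, (\ref{eq:speed}) and Gronwall's inequality keep the
state in $\C_{0}$ on $[0,T_{0}]$. Applying Lemma \ref{lem:loop} from the
time $T_{0}$ proves (b).
\end{IEEEproof}

\begin{rem}
The errors $\hat{W}-W$ are always bounded by $2\Wb$. For fixed $\Lambda$,
the bound in (\ref{eq:ub}) tends to zero with $\eb$ and $\eta$. Since
there can be several equilibria, $\hat{W}_{\infty}$ need not be close to a
particular $W$. A rank condition restores that conclusion. Suppose that,
for some $c>0$,
\[
\max_{i,k}|\omega_{i}(x^{k},\phi(x^{k})w)^{T}\phi(x^{k})v|\geq c\|v\|
\]
for all $v$ and all $w\in\W$. The increment of a quadratic map equals its
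derivative at the midpoint applied to the displacement. Hence,
\[
c\|\hat{W}-W\|\leq\max_{i,k}|\delta_{i}(x^{k},\hat{W})|+\epsilon_{B},
\]
and $\|\hat{W}_{\infty}-W\|\leq(2\epsilon_{B}+\eta)/c$.

If $c\geq4\kappa\sib\Lambda$, the effort also becomes polynomial. Update
at a pair with the largest $|\delta_{i}|$, and only while
$|\delta_{i}|>3\epsilon_{B}+2\eta$. With $w=W$,
$\kappa\|z\|^{2}\leq\frac{c}{2}\|Z\|\leq\frac{1}{2}(|\delta_{i}|+\epsilon_{B})$,
so (\ref{eq:unm}) gives $s\omega_{i}^{T}z\geq\eta$. Since
$\Ex F(\xi)\leq\eta/h$, it follows that
$\Ex\|Z^{+}\|^{2}\leq\|Z\|^{2}-h\eta$, and therefore
$\Ex S\leq8\Lambda^{2}\nu^{2}/\eta^{2}$.
\end{rem}

\begin{rem}
Near the origin, deviations need not be confined to $\C$. Let
$\rho_{0}=0$. Along any deviation,
$\frac{d}{dt}\|x\|^{2}\leq2L\|x\|^{2}+2\|x\|\|g_{i}u_{i}\|\leq C_{1}r_{i}$
on $\C$, for a constant $C_{1}$. Leaving $\C$ thus costs at least
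$(b_{1}^{2}-\|x(0)\|^{2})/C_{1}$. If $x(0)\in\C_{0}$ and
$\|x(0)\|^{2}\leq b_{1}^{2}/(1+C_{1}\Lambda/2)$, this cost is at least
$\hat{V}_{i}(x(0))$. Then (\ref{eq:sandwich}) holds for all deviations,
however the policies are extended outside $\C$.
\end{rem}

\begin{rem}
Suppose that only an estimate $\hat{f}$ is available, with
$\|\hat{f}-f\|\leq\epsilon_{f}\rho$ and $\|\hat{f}\|\leq L_{f}\rho$ on
$\C$. Using $\hat{f}$ changes each BE by at most $\Lambda\epsilon_{f}$.
Hence, if the threshold in (\ref{eq:dead}) is raised by
$\Lambda\epsilon_{f}$, Theorem \ref{thm:main} and Algorithm \ref{alg}
apply with $\epsilon_{B}+2\Lambda\epsilon_{f}$ in place of $\epsilon_{B}$.
\end{rem}

\subsection{Convergence to an exact equilibrium}

Let $\rho_{0}=0$. To remove the tolerance, $\hat{W}$ is used as a critic
that runs in stages, and the Tikhonov term $\Theta$ selects one of the
possibly many equilibria. Select $0<\mu_{0}\leq\kappa\sib^{2}/4$ such that
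$\epsilon_{B}+3\mu_{0}\Wb^{2}\leq q/8$. Stage $m=1,2,..$ uses
\[
\mu_{m}=2^{-m}\mu_{0},\quad\eta_{m}=4^{-m}\mu_{0}\Wb^{2},
\]
with the points and gains that correspond to $\eta_{m}$. It consists of
$(m+\ell)K(\eta_{m})$ updates, each at a pair with the largest
$|\delta_{i}(x^{k},\hat{W})|$. Let $W^{m}$ be an iterate of the stage with
the smallest value of $\max_{i,k}|\delta_{i}|+\Theta$.

The actor applies (\ref{eq:policy}) with $w=\hat{W}(0)$ during stage $1$,
and with $w=W^{m}$ during stage $m+1$. Stage $1$ lasts $T_{0}$, as defined
in Algorithm \ref{alg}, and every later stage lasts
$T_{d}\triangleq1+\frac{2\Lambda}{q}\ln\max\{1,2L\Lambda/q\}$. The
sampling rate therefore grows without bound. Let
$\Err^{*}\triangleq\inf_{\W}\Err\leq\epsilon_{B}$ and
$\mathcal{S}\triangleq\{w\in\W\mid\Err(w)=\Err^{*}\}$.

\begin{thm}\label{thm:exact}
Let Assumption \ref{ass} hold with $\rho_{0}=0$ and $P\leq\infty$. For
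all $W_{0}$ in a dense subset of the ball of radius $\Wb$, which has full
measure if $P<\infty$, the set $\mathcal{S}$ has a unique point
$W^{\infty}$ nearest to $W_{0}$. For such $W_{0}$ and every
$\hat{W}(0)\in\W$, the staged law has the following properties.

(a) Almost surely, $W^{m}\to W^{\infty}$, and the policies converge
uniformly on $\C$ to a $(3\Err^{*}/q)$-equilibrium.

(b) If $\eb=0$, the limiting value functions solve (\ref{eq:HJ}) on $\C$,
and the limiting equilibrium is exact.

(c) If $\|x(0)\|\leq b$, then with probability at least $1-2^{-\ell}$,
the state remains in $\C$ and converges to zero exponentially.
\end{thm}
\begin{IEEEproof}
By Lemma \ref{lem:points}, $\Err$ is a uniform limit on $\W$ of continuous
functions of finitely many linear functionals. Hence, $\Err$ is weakly
continuous on the weakly compact set $\W$. Thus, $\mathcal{S}$ is nonempty
and weakly compact, and it has a point $w$ nearest to $W_{0}$.

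By the equality case of the triangle inequality, $w$ is the only point of
$\mathcal{S}$ nearest to $W_{0}+\tau(w-W_{0})$ for $0<\tau\leq1$. This
proves density. If $P<\infty$, the squared distance to $\mathcal{S}$ is
locally Lipschitz, and hence differentiable almost everywhere. Where it is
differentiable, its gradient equals $2(W_{0}-w)$ for every nearest point
$w$, so $w$ is unique.

Let $D_{0}\triangleq\|W^{\infty}-W_{0}\|\leq2\Wb$. Apply Lemma
\ref{lem:count} with $w=W^{\infty}$ to stage $m$, stopped at the first
iterate that violates (\ref{eq:trigger}). With probability at least
$1-2^{-m-\ell}$, the stage contains such an iterate. In that case,
(\ref{eq:net}) and the definition of $W^{m}$ give
\[
\Err(W^{m})+\mu_{m}\|W^{m}-W_{0}\|^{2}\leq\Err^{*}+\mu_{m}D_{0}^{2}+2\eta_{m},
\]
and therefore
\begin{align}
\Err(W^{m})&\leq\Err^{*}+5\cdot2^{-m}\mu_{0}\Wb^{2},\nonumber\\
\|W^{m}-W_{0}\|^{2}&\leq D_{0}^{2}+2^{1-m}\Wb^{2}.\label{eq:stage}
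\end{align}
By the Borel-Cantelli lemma, (\ref{eq:stage}) almost surely holds for all
large $m$. Every weak limit point of $\{W^{m}\}$ then lies in
$\mathcal{S}$, within $D_{0}$ of $W_{0}$, and so equals $W^{\infty}$.
Weak convergence and the second inequality in (\ref{eq:stage}) imply
convergence in norm. Since $\phi$ is bounded, the policies converge
uniformly, and Lemma \ref{lem:loop} completes the proof of (a). If
$\eb=0$, then $\Err^{*}=0$, which proves (b).

With probability at least $1-2^{-\ell}$, (\ref{eq:stage}) holds for every
$m$, so that $\Err(W^{m})\leq q/8$ for every $m$. As before, the state is
in $\C_{0}$ on $[0,T_{0}]$. By Lemma \ref{lem:loop} and the choice of
$T_{d}$, a later stage that starts in $\C_{0}$ stays in $\C$, obeys
(\ref{eq:exp}), and multiplies $\|x\|^{2}$ by at most
$\exp(-qT_{d}/(2\Lambda))$. Induction over the stages proves (c).
\end{IEEEproof}

\begin{rem}
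One basis serves all sufficiently smooth games. Fix an integer $k>n/2+2$,
and consider the Hilbert space of Sobolev $H^{k}$ functions on $\C$ that
vanish at the origin together with their gradients. Let $\sigma_{i}(x)$
represent evaluation at $x$. Since $H^{k}$ embeds in $C^{2,\beta}$ for
some $\beta>0$, the map $\sigma_{i}$ is twice continuously differentiable,
and $\sigma_{i}'(0)=0$. Hence, $\phi$ extends continuously to the compact
set of polar coordinates $(\|x\|,x/\|x\|)$, and its range is totally
bounded. If $V_{i}^{*}\in H^{k}$ and
$\sum_{i}\|V_{i}^{*}\|_{H^{k}}^{2}\leq\Wb^{2}$, then Assumption \ref{ass}
holds with $\eb=0$, and Theorem \ref{thm:exact}(b) applies. Each iterate
is a combination of $\hat{W}(0)$, $W_{0}$, and finitely many kernel
functions and their derivatives.
\end{rem}

\section{Lower bounds}

With $\rho_{0}=0$ and $\eta$ proportional to $\eb>0$, Theorem
\ref{thm:main} gives $\gamma=O(\eb)$. The next theorem shows that no
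choice of bounded policy weights does better in general.

\begin{thm}\label{thm:acc}
Fix $\Wb\geq2$. There are a two-player linear-quadratic game and
constants $c,C>0$ with the following property. For every small
$\epsilon>0$, some basis satisfies Assumption \ref{ass} with
$\rho_{0}=0$, $\sib\leq C$, and $\eb\leq C\epsilon$, but no $w$ with
$\|w\|\leq\Wb$ makes (\ref{eq:policy}) a $c\epsilon$-equilibrium.
\end{thm}
\begin{IEEEproof}
Let $x=(x_{1},x_{2})$, $f=-x$, $g_{1}=(0,1)^{T}$, $g_{2}=(1,1)^{T}$,
$R_{11}=R_{22}=1$, and $R_{12}=R_{21}=0$. The linear involution
$Ax\triangleq(x_{2}-x_{1},x_{2})$ exchanges $g_{1}$ and $g_{2}$. Let
\[
x^{T}Q_{1}x=2x_{1}^{2}+2x_{1}x_{2}+5x_{2}^{2},\quad Q_{2}=A^{T}Q_{1}A.
\]
Substitution shows that $V_{1}^{*}=\|x\|^{2}$ and $V_{2}^{*}=\|Ax\|^{2}$
solve (\ref{eq:HJ}), with $u_{1}^{*}=u_{2}^{*}=-x_{2}$. Condition
(\ref{eq:margin}) holds with $b_{0}=1$, $b_{1}=2$, and $d=1/4$.

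Let $\beta:\R\to\R$ be smooth and compactly supported, vanish near zero,
and satisfy $\beta'(\pm1)=\pm1$. With
$\lambda\triangleq x_{2}/(\epsilon^{2}x_{1})$, define
$\chi(x)\triangleq\epsilon^{2}x_{1}^{2}\beta(\lambda)$, and set $\chi=0$
where $x_{1}=0$. Then
\[
\nabla\chi=x_{1}\big(\epsilon^{2}(2\beta-\lambda\beta'),\,\beta'\big)^{T}.
\]
This gradient is Lipschitz for each $\epsilon$, and it is $O(\|x\|)$
uniformly in $\epsilon\leq1$. Give each player one neuron,
$\sigma_{2}=V_{2}^{*}+\epsilon\chi$ and $\sigma_{1}(x)=\sigma_{2}(Ax)$.
Assumption \ref{ass} holds with $W=(1,1)$ and the stated bounds. Three
cases are considered, with a small $c_{0}>0$ fixed in the last.

Let $|w_{2}|\geq c_{0}$ and $x(0)=(1,0)$. Both policies vanish on the line
$x_{2}=0$, so $x(t)=(\exp(-t),0)$ and $J_{1}(\hat{u})=1$. Player 1 can
instead enforce $x_{2}=\epsilon^{2}\lambda(t)x_{1}$ with
$\lambda(t)=\mathrm{sgn}(w_{2})\min\{t/\epsilon,1\}$. Then
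$\dot{x}_{1}=-x_{1}+\hat{u}_{2}$, where
\[
\hat{u}_{2}=-\big(\tfrac{1}{2}\epsilon w_{2}\beta'(\lambda)
+O(\epsilon^{2})\big)x_{1},
\]
and the required input is
$u_{1}=\dot{x}_{2}+x_{2}-\hat{u}_{2}=O(\epsilon)x_{1}$. The state stays in
$\C$, and $r_{1}=(2+O(\epsilon^{2}))x_{1}^{2}$. For $t\geq\epsilon$,
$w_{2}\beta'(\lambda)=|w_{2}|$, and the effect of $\hat{u}_{2}$ on
$\ln x_{1}$ during $[0,\epsilon]$ is $O(\epsilon^{2})$. Hence, the
deviation costs $1-|w_{2}|\epsilon/2+O(\epsilon^{2})$, which violates
(\ref{eq:nash}) with $\gamma=c_{0}\epsilon/4$ for small $\epsilon$.

If $|w_{1}|\geq c_{0}$, the symmetry $A$ gives the same conclusion for
player 2 from $x(0)=(-1,0)$.

Let $|w_{1}|,|w_{2}|<c_{0}$ and $x(0)=(0,1)$. At $w=0$, the cost of player
1 is $5/2$, while the signal $u_{1}=-\exp(-2t)$ costs $3/2$. The policies
are $O(c_{0})\|x\|$ uniformly in $\epsilon$, and $\dot{x}=-x$ is
exponentially stable. Thus, both trajectories and both costs change by
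$O(c_{0})$. For small enough $c_{0}$, (\ref{eq:nash}) fails even with
$\gamma=1/2$.
\end{IEEEproof}

The factor $\exp(O(1/\eta))$ in (\ref{eq:K}) is considered next. The
randomized exponential time hypothesis states that, for some $c>0$, no
bounded-error algorithm decides 3-SAT on $v$ variables in time
$O(2^{cv})$. By the sparsification lemma \cite{IPZ}, it rules out time
$2^{o(v+v')}$ for formulas with $v$ variables and $v'$ clauses.

\begin{thm}\label{thm:time}
There is an explicit family of games and bases, with $n=1$, $N=2$,
$\rho_{0}=0$, and fixed $q,L_{f},\kappa,\sib,\Wb$, with the following
property. Suppose a randomized algorithm, given $\db>0$ and a member that
satisfies Assumption \ref{ass} with $\eb=0$, returns $w$ with
$\Err(w)\leq\db$ with probability at least $2/3$. If its running time is
polynomial in $P$ and $1/\db$, then $\mathrm{NP}=\mathrm{RP}$. If its
running time is $P^{O(1)}2^{o(1/\db)}$, then the randomized exponential
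time hypothesis is false. On the same members, the dead-zone law needs
$P^{O(1)}2^{O(1/\db)}$ steps in expectation.
\end{thm}
\begin{IEEEproof}
The standard reduction to one-in-three satisfiability (cf.
\cite{Schaefer}) is used first. A clause $l_{1}\vee l_{2}\vee l_{3}$ holds
if and only if four new variables can be chosen so that each of the
triples $(\neg l_{1},y_{1},y_{2})$, $(l_{2},y_{2},y_{3})$, and
$(\neg l_{3},y_{3},y_{4})$ has exactly one true entry. Encode true as $1$
and false as $-1$, add a variable $y_{0}$, and require that $y_{0}$ plus
the sum of each triple be zero. These homogeneous equations each have four
terms with coefficients $\pm1$. They define a subspace
$\mathcal{V}\subset\R^{m}$, with $m=O(v+v')$, that contains a vector in
$\{\pm1\}^{m}$ if and only if the formula is satisfiable. Add free
variables so that $m$ is a square, and let $\Pi$ be the orthogonal
projector onto $\mathcal{V}$.

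Divide $[0,1]$ into $m$ equal intervals. Let $\theta_{l}$ be the tent
function of height $\tau\triangleq1/(2\sqrt{m})$ supported on interval
$l$. Let $\vec{\theta}\triangleq(\theta_{1},..,\theta_{m})$,
$\theta\triangleq\sum_{l}\theta_{l}$, and
$a\triangleq(1-\theta^{2})^{-1/2}$. The game and the basis are
\begin{gather*}
\dot{x}=a(x)x+u_{1}+u_{2},\quad r_{i}=x^{2}+u_{i}^{2},\\
\sigma_{i}'(x)=2xa(x)\big(1,\ \sqrt{m}\,\Pi\vec{\theta}(x)\big).
\end{gather*}
They can be constructed in polynomial time, and $P=2(m+1)$. The constants
$q=1$, $L_{f}=2$, $\kappa=1/2$, and $\sib=4$ are valid. Set $\Wb=2$,
$b_{0}=d=1$, and $b_{1}=2$.

Write $w_{i}=(w_{i0},\tilde{w}_{i})$ and
$v_{i}\triangleq\sqrt{m}\,\Pi\tilde{w}_{i}\in\mathcal{V}$. On interval
$l$, $\hat{u}_{i}=-ak_{i}x$ with $k_{i}=w_{i0}+v_{il}\theta$, and
\begin{equation}
\delta_{i}=a^{2}\big(1-\theta^{2}+2k_{i}-k_{i}^{2}-2k_{1}k_{2}\big).
\label{eq:scalar}
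\end{equation}
Outside $[0,1]$, the same formulas hold with $\theta=0$.

If $y\in\mathcal{V}\cap\{\pm1\}^{m}$, then $W_{1}=(1,y/\sqrt{m})$ and
$W_{2}=(1,-y/\sqrt{m})$ give $k_{1}=1+y_{l}\theta$ and
$k_{2}=1-y_{l}\theta$, and (\ref{eq:scalar}) vanishes. The value functions
are positive definite, $\|W\|=2$, and
$x^{2}\leq V^{*}\leq2x^{2}/\sqrt{3}$. Thus, (\ref{eq:margin}) and
Assumption \ref{ass} hold with $\eb=0$.

Conversely, suppose $|\delta_{i}|\leq\db\triangleq1/(640m)$ on $(0,1]$ for
both players. A quadratic polynomial $\pi$ has leading coefficient
$2(\pi(0)-2\pi(\tau/2)+\pi(\tau))/\tau^{2}$. Applying this to
$\delta_{i}/a^{2}$ as a polynomial in $\theta$,
\[
|1+v_{il}^{2}+2v_{1l}v_{2l}|\leq32m\db=1/20,\quad i=1,2.
\]
Hence, $v_{1l}v_{2l}<0$. With $X=|v_{1l}|$ and $Y=|v_{2l}|$, it follows
that $|X(X-Y)|\leq|X^{2}-Y^{2}|\leq1/10$, and
\[
|1-X^{2}|\leq|1+X^{2}-2XY|+2|X(X-Y)|\leq1/4.
\]
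Every entry of $v_{1}$ is therefore within $1/4$ of its sign. At
$\mathrm{sgn}(v_{1})$, each defining equation of $\mathcal{V}$ evaluates
to an even integer of magnitude at most one, that is, to zero. Thus,
$\mathrm{sgn}(v_{1})$ yields a satisfying assignment.

Running the algorithm up to its time bound, rounding, and checking the
result decides 3-SAT with one-sided error. Since $1/\db=O(v+v')$, both
hardness claims follow. Finally, the tuple $D$ in Lemma \ref{lem:points}
is $O(m)$-Lipschitz on each side of the origin, so $M=O(m/\eta)$. With
$\eta=\db/2$, the expected number of steps up to the last update is at
most $NMK(\eta)/2=P^{O(1)}2^{O(1/\db)}$.
\end{IEEEproof}

\section{Conclusion}

A dither applied in the simulated experience is shown to make concurrent
learning for $N$-player nonzero-sum differential games converge from
arbitrary initial weights. For known dynamics and a sufficiently accurate
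basis, the rank condition and the gain inequalities of \cite{Source} are
replaced by points and gains that are fixed in advance. Under a relative
error bound at the origin, ultimate boundedness is strengthened to
exponential regulation, with any prescribed probability less than one. The
learned policies then form an approximate equilibrium whose error has
optimal order, and a staged law reaches an exact equilibrium when the
basis is exact.

The result has limitations. The update law uses the costs of all the
players, existence of a classical solution is assumed, and the equilibrium
property is established on a compact set. The number of points can grow
exponentially with the state dimension, and the worst-case sampling rate
is exponential in $1/\eta$. The lower bounds apply to methods that return
weights for a prescribed basis, and the bound on effort is stated for the
BEs. Whether a basis adapted to the game can reduce the effort remains
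open.

\end{document}
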